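\documentclass{llncs}
\usepackage{amsmath,amssymb}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Id{{\rm Id}}
\def\tr{\mathop{\rm tr}}

\begin{document}
\title{On the differentiability of entropy rate\\ of quantum random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A quantum random walk whose position is measured after every step is a
discrete random source, parameterized by a unitary operator $U$ on $\C^N$ and
an initial wave function. Let $h(U)$ be its entropy rate averaged over the
initial wave function; for irreducible walks no average is needed. We show that
$h$ is Lipschitzian with constant $\log N+3/2$, which is optimal to leading
order, and that $h$ is differentiable at every $U$. Yet the derivative has
discontinuities as soon as there are at least two nodes and the coin dimension
is at least two. This does not happen in smooth families of irreducible quantum
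sources. Nor does it happen for stationary hidden Markov sources, if the square
roots of the probabilities and a positive stationary distribution vary
smoothly. In both cases the derivative is locally H\"older continuous with
every exponent below one, and exponent one can fail. Transition and emission
probabilities are allowed to vanish throughout.
\end{abstract}

\section{Introduction}

The entropy rate of a source with hidden memory rarely has a closed formula, so
one asks instead how regularly it depends on the parameters of the source. For
hidden Markov sources (HMSs) it is analytic under positivity assumptions
\cite{HM06,TD}, and its singularities have been computed in special families
where those assumptions fail \cite{HM10,PQ}.

Sch\"onhuth \cite{Sch} proved that entropy rate is Lipschitzian relative to the
norm of total variation. He deduced its existence for HMSs and for quantum
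random walks (QRWs) \cite{AAKV}, and asked whether the Lipschitz property can be
improved to differentiability. He also pointed out that his theorem does not
pass to parameters. Nearby parameters need not give nearby sources, and already
a coin with bias $p$ has the non-Lipschitzian term $p\log(1/p)$ in its entropy.

\medskip
We ask what becomes of these two properties for the parameters of a QRW. These
are amplitudes, and in the amplitude $\theta=\sqrt p$ the offending term is
$2\theta^2\log(1/\theta)$, which is differentiable. The difficulty lies
elsewhere: a QRW can retain information for arbitrarily long times, and a small
change of its evolution operator can accumulate coherently during such a time.

Nevertheless, the entropy rate of a QRW, averaged over the initial wave
function, turns out to be Lipschitzian on the whole unitary group. Rademacher's
theorem would now give differentiability almost everywhere. Our main result is
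that there are no exceptional points at all. This cannot be improved to
continuous differentiability, except in the cases where the output is always
Markov. For irreducible sources, classical or quantum, we prove that the
derivative is continuous, and in fact Lipschitzian up to logarithms.

\medskip
Section~\ref{s.prelim} fixes the notation. Section~\ref{s.main} contains the
main theorem and the examples which show that it is sharp.
Section~\ref{s.irr} treats irreducible and hidden Markov sources and compares
the results with earlier work. Section~\ref{s.concl} lists open questions. Two
auxiliary proofs are in the appendix.

\section{Quantum random walks and entropy rate}
\label{s.prelim}

Logarithms are natural and $\eta(x):=-x\log x$, with $\eta(0):=0$. We will often
use that $z\mapsto\eta(|z|^2)$ is continuously differentiable on every Euclidean
space, with gradient zero at the origin. Shannon entropy is denoted by $S$ and
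mutual information by $I$. For a source $P$ over the finite alphabet $\Sigma$ we
write
\[
S_t(P):=\sum_{v\in\Sigma^t}\eta(P(v)),\qquad H(P):=\lim_{t\to\infty}S_t(P)/t
\]
for its block entropies and its entropy rate. On $N\times N$ matrices,
$\|\cdot\|$ is the operator norm and $\|X\|_2:=(\frac1N\tr X^*X)^{1/2}$, so that
$\|X\|_2\le\|X\|\le\sqrt N\|X\|_2$.

A QRW with node set $\Sigma$ and coin dimension $K$ acts on
$\C^N=\C^\Sigma\otimes\C^K$. Let $\Pi_a$ be the orthogonal projection onto the
$K$-dimensional subspace of node $a$. A unitary $U$ and a unit vector $\psi$
define the source
\[
P_{U,\psi}(v_1\dots v_t):=|\Pi_{v_t}U\cdots\Pi_{v_1}U\psi|^2 .
\]
As in \cite{Sch}, every unitary is admitted. Averaging over an orthonormal basis
of vectors $\psi$ gives a stationary source $P_U$, and we put
\[
h(U):=H(P_U),\qquad\text{where}\quad
P_U(v)=\|\Pi_{v_t}U\cdots U\Pi_{v_1}\|_2^2 .
\]
Call $U$ \emph{irreducible} if no subspace other than $0$ and $\C^N$ is
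invariant under $U$ and all $\Pi_a$.

\begin{lemma}\label{l.average}
The number $h(U)$ is the mean of $H(P_{U,\psi})$ over any orthonormal basis. If
$U$ is irreducible, then $H(P_{U,\psi})=h(U)$ for every $\psi$. If
$|\Sigma|\ge2$, the irreducible $U$ are open and dense in the unitary group.
\end{lemma}

\begin{proof}
See appendix~\ref{a.average}. \qed
\end{proof}

\subsection{Chains}

We need walks whose evolution operator varies with time. The \emph{chain} with
unitary \emph{links} $U_1,\dots,U_{t-1}$ is the probability distribution
\[
v\mapsto\|\Pi_{v_t}U_{t-1}\Pi_{v_{t-1}}\cdots U_1\Pi_{v_1}\|_2^2
\]
on $\Sigma^t$. Summing over the first or last letter gives the chain without its
first or last link.

Single out one link $X$, and let $u$ and $w$ be the words before and after it.
The probability of $uw$ has the form $\|B_wXA_u\|_2^2$, where
\begin{equation}\label{e.complete}
\sum_uA_uA_u^*=\Id=\sum_wB_w^*B_w .
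\end{equation}
Hence the marginal probabilities are $\|A_u\|_2^2$ and $\|B_w\|_2^2$,
\emph{whatever $X$ is}. Discard the words with marginal probability zero, and
put $a_u:=A_u/\|A_u\|_2$ and $b_w:=B_w/\|B_w\|_2$. Let $E$ be expectation under
the product of the marginals. The density of the chain relative to this product
is
\[
x(u,w)=\|b_wXa_u\|_2^2\in[0,N],\qquad Ex=1 .
\]
The mutual information across the link is therefore
\begin{equation}\label{e.info}
I=-E\,\eta(\|b_wXa_u\|_2^2)\in[0,\log N].
\end{equation}

\section{Analytic properties of the entropy rate of QRWs}
\label{s.main}

Throughout this section $L:=\log N+3/2$.

\begin{theorem}[Lipschitz continuity and differentiability]\label{t.main}
For all unitary $U,V$,
\begin{equation}\label{e.lip}
|h(U)-h(V)|\le L\,\|U-V\|_2 .
\end{equation}
Moreover, $h$ is (Fr\'echet) differentiable at every point of the unitary group.
\end{theorem}

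A formula for the derivative is given in (\ref{e.derivative}). By
lemma~\ref{l.average}, the theorem has the following consequence for a fixed
initial wave function.

\begin{corollary}
Let $|\Sigma|\ge2$ and fix $\psi$. On the open and dense set of irreducible $U$,
the function $U\mapsto H(P_{U,\psi})$ is Lipschitzian with constant $L$. Its
unique continuous extension to the unitary group is $h$, and so is everywhere
differentiable.
\end{corollary}

At a reducible $U$ the value $H(P_{U,\psi})$ can differ from this extension. For
instance, $U$ may be the direct sum of two irreducible walks with different
entropy rates, with $\psi$ in one of the summands.

The proof of the theorem rests on three lemmata. The first says that changing a
single link has an effect which is bounded independently of the length of the
chain.

\begin{lemma}\label{l.link}
Replacing one link $X$ of a chain by $X'$ changes the Shannon entropy of the
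chain by at most $L\|X-X'\|_2$.
\end{lemma}

\begin{proof}
The two marginals do not change, so it suffices to compare the mutual
informations $I,I'$ across the link. Let $x,x'$ be the two densities. By the
triangle inequality and (\ref{e.complete}),
\begin{equation}\label{e.hellinger}
E(\sqrt x-\sqrt{x'})^2\le\sum_{u,w}\|B_w(X-X')A_u\|_2^2=\|X-X'\|_2^2 .
\end{equation}
Put $\ell:=\frac12\log N$ and $\varphi(s):=s^2(\log s^2-1-\ell)$. Then
$\varphi'(s)=2s(\log s^2-\ell)$, and
$I-I'=E\varphi(\sqrt x)-E\varphi(\sqrt{x'})$ because $Ex=Ex'=1$. For $0\le z\le N$,
\[
z(\log z-\ell)^2\le z\ell^2+2\ell/e+4/e^2 .
\]
Indeed, $|\log z-\ell|\le\ell$ if $z\ge1$, while $z|\log z|\le1/e$ and
$z\log^2z\le4/e^2$ if $z\le1$. For $0\le\lambda\le1$, the function
$s_\lambda:=\lambda\sqrt x+(1-\lambda)\sqrt{x'}$ satisfies $s_\lambda^2\le N$ and
$Es_\lambda^2\le1$. Hence $E\varphi'(s_\lambda)^2\le4(\ell+2/e)^2\le L^2$. The
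Cauchy--Schwarz inequality and (\ref{e.hellinger}) give
\[
|I-I'|=\Big|\int_0^1E\big[\varphi'(s_\lambda)(\sqrt x-\sqrt{x'})\big]d\lambda\Big|
\le L\|X-X'\|_2 .
\]
\qed
\end{proof}

Now fix $U$. Consider the chain of $s+t$ letters whose links are, in this order,
$s-1$ copies of $V$, one link $X$, and $t-1$ copies of $U$. Let $I_{s,t}(V,X)$ be
the mutual information across $X$. It is nondecreasing in $s$ and $t$ and is at
most $\log N$. As $\min(s,t)\to\infty$, it therefore tends to its supremum, which
we call $I(V,X)$.

\begin{lemma}\label{l.difference}
$h(V)-h(U)=I(V,U)-I(V,V)$.
\end{lemma}

\begin{proof}
Start with the chain of $n$ letters all of whose links are $U$, and replace the
links by $V$ one at a time, from the first to the last. The $k$-th replacement
increases the entropy by $I_{k,n-k}(V,U)-I_{k,n-k}(V,V)$. Sum over $k$, divide by
$n$ and let $n\to\infty$. \qed
\end{proof}

In this formula only the past is governed by the perturbed operator $V$. The
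future is governed by the fixed operator $U$. This asymmetry allows us to
truncate both past and future, however long the memory of $V$ may be.

\begin{lemma}\label{l.truncate}
There is a sequence $\varepsilon_t\to0$, depending on $U$, such that for all
$V$ and $t$
\[
I(V,U)-I_{t,t}(V,U)\le\varepsilon_t+4tL\|V-U\|_2 .
\]
\end{lemma}

\begin{proof}
Let $B_w=\Pi_{w_t}U\cdots U\Pi_{w_1}$, and let $b_w$ be its normalization. For a
matrix $a$ with $\|a\|_2=1$ put
\[
F_t(a):=-\sum_{w\in\Sigma^t}P_U(w)\,\eta(\|b_wa\|_2^2).
\]
This is the relative entropy of the distribution $w\mapsto\|B_wa\|_2^2$ on
$\Sigma^t$ with respect to $P_U$. It is nondecreasing in $t$ and at most
$\log N$. The functions $F_t$ are equicontinuous, since $\|b_w\|\le\sqrt N$ and
$\eta$ is uniformly continuous on $[0,N]$. Their domain is compact, so they
converge uniformly:
\[
\alpha_t:=\sup_{n\ge t}\ \max_a\,(F_n(a)-F_t(a))\longrightarrow0 .
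\]
By (\ref{e.info}), $I_{s,n}(V,U)=\sum_{u\in\Sigma^s}P_V(u)F_n(Ua_u)$. It follows
that
\begin{equation}\label{e.forget}
I_{s,t+n}(V,U)-I_{s,t}(V,U)\le\alpha_t\qquad\text{for all }s,n,V.
\end{equation}

Split the chain that defines $I_{s,t+n}(V,U)$ into random words $Y_1,Y_2,Y_3$ of
lengths $s,t,n$. The left side of (\ref{e.forget}) is $I(Y_1;Y_3\,|\,Y_2)$, and
$Y_2Y_3$ is distributed according to $P_U$. Hence
\[
I(Y_1Y_2;Y_3)=I(Y_2;Y_3)+I(Y_1;Y_3\,|\,Y_2)\le I(U,U)+\alpha_t .
\]
Replace by $V$ the $t$ links between the last letter of $Y_1$ and the last letter
of $Y_2$. This turns the left side into $I_{s+t,n}(V,U)$. By lemma~\ref{l.link},
each replacement changes $S(Y_1Y_2)$ and $S(Y_1Y_2Y_3)$ by at most
$L\|V-U\|_2$, and it does not change $S(Y_3)$. Letting $s,n\to\infty$, we obtain
\[
I(V,U)\le I(U,U)+\alpha_t+2tL\|V-U\|_2 .
\]
In the same way, lemma~\ref{l.link} gives
$I_{t,t}(V,U)\ge I_{t,t}(U,U)-2tL\|V-U\|_2$. The claim follows with
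$\varepsilon_t:=\alpha_t+I(U,U)-I_{t,t}(U,U)$. \qed
\end{proof}

Lemma~\ref{l.truncate} bounds the value of the truncation error, whereas we need
its derivative. The two are connected by the fact that the error is nonnegative.

\begin{proof}[of theorem~\ref{t.main}]
Applying lemma~\ref{l.link} to each of the $t-1$ links gives
$|S_t(P_U)-S_t(P_V)|\le(t-1)L\|U-V\|_2$. This proves (\ref{e.lip}).

Equip the Hermitian matrices $G$ with the inner product that belongs to
$\|\cdot\|_2$, and put
\[
f_{n,V}(G):=I_{n,n}(V,Ue^{iG}),\qquad g_{n,V}:=\nabla f_{n,V}(0).
\]
By (\ref{e.info}), $f_{n,V}$ is a convex combination of functions
$G\mapsto-\eta(\|bUe^{iG}a\|_2^2)$ with $\|a\|_2=\|b\|_2=1$. Their gradients are
jointly continuous in $(a,b,G)$. By compactness there is a nondecreasing function
$\omega$, with $\omega(r)\to0$ as $r\to0$, such that
\begin{equation}\label{e.taylor}
|f_{n,V}(G)-f_{n,V}(0)-\langle g_{n,V},G\rangle|\le\|G\|_2\,\omega(\|G\|_2)
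\end{equation}
for all $n$, all $V$ and all $\|G\|_2\le1$. Up to terms that do not involve $G$,
the function $f_{n,V}$ equals $-\sum_{u,w}\eta(\|B_wUe^{iG}A_u\|_2^2)$, where $A_u$
is a polynomial in the entries of $V$. So $g_{n,V}$ is continuous in $V$ for each
fixed $n$.

Let $n\ge t$ and $0<r\le1$. The function $f_{n,V}-f_{t,V}$ is nonnegative, and
lemma~\ref{l.truncate} bounds its value at $0$. Evaluate it at the matrix $G$ of
norm $r$ that points opposite to $g_{n,V}-g_{t,V}$. Then (\ref{e.taylor}) yields
\begin{equation}\label{e.gradients}
\|g_{n,V}-g_{t,V}\|_2\le\frac{\varepsilon_t+4tL\|V-U\|_2}{r}+2\omega(r).
\end{equation}
With $V=U$, this shows that $(g_{n,U})$ is a Cauchy sequence. Let $g$ be its
limit. We compare $g_{n,V}$ with $g$ by way of $g_{t,V}$ and $g_{t,U}$, and find
\[
\limsup_{V\to U}\ \limsup_{n\to\infty}\|g_{n,V}-g\|_2
\le 2\varepsilon_t/r+4\omega(r).
\]
Letting first $t\to\infty$ and then $r\to0$ shows that the left side is zero.

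Finally let $V=Ue^{iG}$. Lemma~\ref{l.difference} states that
$h(V)-h(U)=\lim_n(f_{n,V}(0)-f_{n,V}(G))$. By (\ref{e.taylor}),
\[
|h(V)-h(U)+\langle g,G\rangle|
\le\|G\|_2\Big(\omega(\|G\|_2)+\limsup_{n\to\infty}\|g_{n,V}-g\|_2\Big)
=o(\|G\|_2).
\]
Thus $h$ is differentiable at $U$, and
\begin{equation}\label{e.derivative}
\frac{d}{d\theta}h(Ue^{i\theta G})\Big|_{\theta=0}
=-\lim_{n\to\infty}\frac{d}{d\theta}I_{n,n}(U,Ue^{i\theta G})\Big|_{\theta=0}.
\end{equation}
\qed
\end{proof}

Since $h\le\log|\Sigma|$, one might expect a Lipschitz constant that depends only
on the alphabet, as it does in \cite{Sch}. One might also expect the derivative
to be continuous. Both expectations are wrong.

\begin{theorem}[Sharpness]\label{t.sharp}
\begin{enumerate}
\item[(i)] Let $|\Sigma|=2$. Along a sequence $N\to\infty$ there are unitaries
$U\ne V$ with $|h(U)-h(V)|\ge(1-o(1))(\log N)\|U-V\|$.
\item[(ii)] Let $|\Sigma|\ge2$. Then $h$ is continuously differentiable if and
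only if $K=1$. For $K\ge2$ its derivative is discontinuous at $U=\Id$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $n$ qubits and a cyclic clock with values $1,\dots,n+m$, where $m=2n^2$.
Thus $N=(n+m)2^n$. Assign a basis vector with clock value $c$ to the node given
by its $c$-th bit if $c\le n$, and by the parity of $c$ otherwise. Both nodes then
have dimension $N/2$. Let $R$ be the $n$-th tensor power of the $2\times2$ Hadamard
unitary. It is real and symmetric, has entries $\pm2^{-n/2}$, and satisfies
$R^2=\Id$. Let $U_\theta$ advance the clock, and apply $e^{i\theta R}$ to the qubits
whenever the new clock value exceeds $n$. Then
$\|U_\theta-U_{\theta'}\|\le|\theta-\theta'|$.

In each cycle of the clock the qubits are rotated by
$\cos(m\theta)\Id+i\sin(m\theta)R$ and then read out. The successive readouts
form a Markov chain with transition probabilities
$\cos^2(m\theta)\delta_{xy}+2^{-n}\sin^2(m\theta)$. The initial clock value does
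not affect the entropy rate, and so
\[
0\le(n+m)\,h(U_\theta)-n\sin^2(m\theta)\log2\le\log2 .
\]
Choose $m\theta_\pm=\pi/4\pm\delta$ with $\delta=n^{-1/3}$. Then
\[
\frac{h(U_{\theta_+})-h(U_{\theta_-})}{\theta_+-\theta_-}
\ge\frac{m}{n+m}\cdot\frac{(n\sin2\delta-1)\log2}{2\delta}=(1-o(1))\log N .
\]

(ii) For $K=1$ the source $P_U$ is Markov, and
$h(U)=\frac1N\sum_{a,b}\eta(|U_{ab}|^2)$ is continuously differentiable.

Let $K\ge2$. Choose a basis vector $e_0$ at a node $a$, and basis vectors
$e_1,e_2$ at a node $b\ne a$. Let $U_{\gamma,\theta}$ first rotate the plane of
$e_1,e_2$ by the angle $\theta$, and then the plane of $e_0,e_1$ by the angle
$\arcsin\sqrt\gamma$. All other basis vectors stay fixed. The walk remains at $b$
for a time of order $1/\gamma$, so angles $\theta$ of order $\gamma$ already change
the shape of the waiting time distribution. Lemma~\ref{l.scaling} in
appendix~\ref{a.scaling} makes this precise: there are $\kappa,c>0$ with
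\[
h(U_{\gamma,\kappa\gamma})-h(U_{\gamma,0})\ge c\gamma
\qquad\text{for all small }\gamma>0.
\]
By the mean value theorem, $\partial_\theta h(U_{\gamma,\theta})\ge c/\kappa$ for
some $\theta\in(0,\kappa\gamma)$. These points tend to $\Id$ as $\gamma\to0$. But
the derivative at $\Id$ vanishes, because $h\ge0=h(\Id)$. \qed
\end{proof}

\section{Entropy rate of irreducible and hidden Markov sources}
\label{s.irr}

The discontinuity just found occurs at a reducible walk, and it relies on a
coherent rotation. We now show that neither feature is accidental. For this we
pass to a class of sources that contains both QRWs and HMSs.

\subsection{Preliminaries}

Fix a finite set $J$ and a labeling $\lambda:J\to\Sigma$. A \emph{model} is a
family $A=(A_j)_{j\in J}$ of $N\times N$ matrices with $\sum_jA_j^*A_j=\Id$.
Started from a density matrix $\rho$, it generates the source
\begin{equation}\label{e.model}
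P(v)=\sum_{\lambda(j_1)\dots\lambda(j_t)=v}|A_{j_t}\cdots A_{j_1}\rho^{1/2}|^2 .
\end{equation}
In this section $|\cdot|$ is the unnormalized Euclidean norm of a matrix or of a
tuple of matrices. Put $\Phi(\rho):=\sum_jA_j\rho A_j^*$, with adjoint
$\Phi^*(Y)=\sum_jA_j^*YA_j$. The source is stationary if $\Phi(\rho)=\rho$.

The model is \emph{irreducible} if the $A_j$ have no common invariant subspace
other than $0$ and $\C^N$. In that case the fixed points of $\Phi$ are the
multiples of a single positive definite density matrix $\pi$ \cite{EHK}.
Consequently ${\rm id}-\Phi$ is invertible on the traceless matrices, and
${\rm id}-\Phi^*$ is invertible on $\{Y:\tr\pi Y=0\}$. In particular $\pi$ depends
smoothly on $A$, where smooth always means $C^\infty$. The entropy rate of an
irreducible model does not depend on $\rho$ (appendix~\ref{a.average}).

A QRW is the model $A_a=\Pi_aU$, and the two notions of irreducibility agree. For
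a hidden Markov model with $N$ states, write the transition probabilities as
$\alpha_{ik}^2$ and the emission probabilities as $\beta_{ia}^2$. We call the real
numbers $\alpha_{ik},\beta_{ia}$ its \emph{amplitudes}. It corresponds to the model
\begin{equation}\label{e.hmm}
A_{(i,a,k)}=\beta_{ia}\alpha_{ik}\,e_ke_i^*,\qquad\lambda(i,a,k)=a,
\end{equation}
with the initial distribution on the diagonal of $\rho$. This model is irreducible
if the hidden chain is.

\begin{theorem}[Continuity of the derivative]\label{t.irr}
Let $A(x)$ be a smooth family of models, with $x$ in an open subset of $\R^d$.
Assume one of the following.
\begin{enumerate}
\item[(a)] Every $A(x)$ is irreducible, with invariant density matrix $\pi(x)$.
\item[(b)] The family has the form (\ref{e.hmm}) with smooth amplitudes, and
$\pi(x)$ is a smooth family of strictly positive stationary distributions,
viewed as diagonal matrices.
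\end{enumerate}
Then the entropy rate $h(x)$ of the source started from $\pi(x)$ is continuously
differentiable. Every point has a neighborhood on which, for some constant $C$,
\begin{equation}\label{e.modulus}
|\nabla h(x)-\nabla h(y)|\le C\,|x-y|\,\log^2\frac1{|x-y|}.
\end{equation}
\end{theorem}

\subsection{Proof of the continuity of the derivative}

Fix a closed ball in the parameter domain. Below, $C$ denotes constants that
depend only on the family and on this ball. Let
\[
\xi_t:=(A_{j_t}\cdots A_{j_1}\pi^{1/2})_{j_1,\dots,j_t\in J},
\]
and let $\xi_t(v)$ be the part of this tuple that carries the labels $v$. Then
$|\xi_t|=1$ and $P(v)=|\xi_t(v)|^2$. Since $\xi_t$ is smooth in $x$, every block
entropy $S_t=S_t(P)$ is continuously differentiable. Let $M_t:=2S_t-S_{2t}$ be the
mutual information of two adjacent blocks of length $t$. Telescoping gives
\begin{equation}\label{e.dyadic}
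h=S_1-\sum_{t=1,2,4,8,\dots}\frac{M_t}{2t}.
\end{equation}
We estimate the terms along an arbitrary line segment in the ball, parameterized
by arc length $\theta$. Dots denote derivatives in $\theta$.

\begin{lemma}\label{l.gauge}
The models on the segment can be replaced by models that generate the same
sources, and whose matrices $\pi$ have the same eigenvalues, such that
\[
|\dot\xi_t|\le C\sqrt t\quad\text{and}\quad|\ddot\xi_t|\le Ct
\qquad\text{for all }t\ge1 .
\]
\end{lemma}

\begin{proof}
The matrix $Z:=\sum_jA_j^*\dot A_j$ is anti-Hermitian. We first arrange that it
vanishes. In case (b) it is also real and diagonal, so it is zero already.

In case (a) let $\mu:=\tr\pi Z$, which is imaginary. Let $Y$ be the unique solution
of
\[
\Phi^*(Y)-Y=Z-\mu\,\Id,\qquad\tr\pi Y=0 .
\]
It is anti-Hermitian and depends smoothly on $(A,Z)$. Solve $\dot W=YW$ and
$\dot z=-\mu z$, with initial values $\Id$ and $1$. Then $W$ is unitary and $|z|=1$.
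The model $\tilde A_j:=zW^*A_jW$, started from $W^*\pi W$, generates the same
source, and
\[
\sum_j\tilde A_j^*\dot{\tilde A}_j=W^*\big(Z-\mu\,\Id-\Phi^*(Y)+Y\big)W=0 .
\]
The first two derivatives of $W$ and $z$ are bounded by $C$. We now drop the
tildes.

Write $\xi_{t+1}={\cal A}\xi_t$, where $\cal A$ is the isometry that replaces each
entry $X$ of a tuple by $(A_jX)_{j\in J}$. Since $Z=0$, the ranges of $\cal A$ and
$\dot{\cal A}$ are orthogonal. Choose $c\ge1$, independent of $t$ and of the segment,
that bounds the norms of $\dot{\cal A},\ddot{\cal A},\dot\xi_0,\ddot\xi_0$. Then
$|\dot\xi_{t+1}|^2\le|\dot\xi_t|^2+c^2$, and so $|\dot\xi_t|^2\le c^2(t+1)$. From
$\ddot\xi_{t+1}={\cal A}\ddot\xi_t+2\dot{\cal A}\dot\xi_t+\ddot{\cal A}\xi_t$ we get
\[
|\ddot\xi_{t+1}|\le\big(|\ddot\xi_t|^2+4c^4(t+1)\big)^{1/2}+c .
\]
By induction, $|\ddot\xi_t|\le2c^2(t+1)$. \qed
\end{proof}

\begin{lemma}\label{l.mutual}
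We have $|\dot M_t|\le C\sqrt t$. If $|\theta-\theta'|\le\epsilon\le1/2$, then
\[
|\dot M_t(\theta)-\dot M_t(\theta')|\le C\,t\,\epsilon\log(1/\epsilon).
\]
\end{lemma}

\begin{proof}
We use the models of lemma~\ref{l.gauge}. Let $R^2$ be the maximum of
$\|\pi^{-1}\|$ on the ball. Every density matrix is at most $R^2\pi$. Applied to
the state after the word $u$, this gives
\begin{equation}\label{e.decoupling}
P(uw)\le R^2P(u)P(w).
\end{equation}
For $u,w\in\Sigma^t$ put $m(uw):=\sqrt{P(u)P(w)}$, so that $m$ is a unit vector. By
(\ref{e.decoupling}), the pairs $(\xi_{2t}(uw),m(uw))$ lie in the convex cone
$\{(z,s):|z|\le Rs\}$. On this cone let $\Lambda(z,s):=z\log(|z|/s)$, with value $0$
for $z=0$, and put $\zeta(uw):=\Lambda(\xi_{2t}(uw),m(uw))$.

A word of probability zero has $\dot P=0$, and it contributes nothing to the
derivative of a block entropy. Using stationarity and $\sum\dot P=0$, we find
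\begin{equation}\label{e.mdot}
\dot M_t=\sum_{P(uw)>0}\dot P(uw)\log\frac{P(uw)}{P(u)P(w)}
=4\,{\rm Re}\,\langle\dot\xi_{2t},\zeta\rangle .
\end{equation}
We have $|\Lambda(z,s)|\le s\max_{0\le r\le R}|\eta(r)|$, so $|\zeta|\le C$. This
proves the first claim.

For the second, let $\Lambda_\epsilon(z,s):=z\log\max(|z|/s,\epsilon)$. It differs
from $\Lambda(z,s)$ by at most $\epsilon s$. On the cone it is Lipschitzian, with
derivative bounded by $1+\log(R/\epsilon)$ in $z$ and by $R$ in $s$. By
lemma~\ref{l.gauge}, between $\theta$ and $\theta'$ the vector $\xi_{2t}$ moves by at
most $C\sqrt t\,\epsilon$. So does $m$, since it is the tensor square of the unit
vector $(|\xi_t(u)|)_u$. Therefore
\[
|\zeta(\theta)-\zeta(\theta')|\le2\epsilon+C\sqrt t\,\epsilon\log(1/\epsilon).
\]
Moreover $\dot\xi_{2t}$ moves by at most $Ct\epsilon$. Inserting both bounds into
(\ref{e.mdot}) finishes the proof. \qed
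\end{proof}

\begin{proof}[of theorem~\ref{t.irr}]
By lemma~\ref{l.mutual}, $|\nabla M_t|\le C\sqrt t$ inside the ball. So the series
of gradients in (\ref{e.dyadic}) converges uniformly, and $h$ is continuously
differentiable.

Let $|\theta-\theta'|\le\epsilon\le1/2$ on a segment. The derivative $\dot S_1$ changes
by at most $C\epsilon\log(1/\epsilon)$, because $z\log|z|$ has this modulus of
continuity on bounded sets. In the series, use the second bound of
lemma~\ref{l.mutual} for the $O(\log(1/\epsilon))$ terms with $t\le\epsilon^{-2}$. Use
the first bound for the remaining terms, which then add up to $O(\epsilon)$. Thus
$|\dot h(\theta)-\dot h(\theta')|\le C\epsilon\log^2(1/\epsilon)$. Integration gives
\[
|h(x+z)-h(x)-\langle\nabla h(x),z\rangle|\le C\epsilon^2\log^2(1/\epsilon)
\]
for $|z|\le\epsilon$ and $x,x+z$ inside the ball. Now let $x,y$ be close to the center
and $|z|=|x-y|=\epsilon$. Expand $h(y+z)$ about $x$ and about $y$, and expand $h(y)$
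about $x$. Subtraction yields
$|\langle\nabla h(y)-\nabla h(x),z\rangle|\le C\epsilon^2\log^2(1/\epsilon)$, which is
(\ref{e.modulus}). \qed
\end{proof}

\subsection{Examples}

\paragraph{Hidden Markov sources.}
Near every hidden Markov model with an irreducible hidden chain, periodic or not,
entropy rate satisfies (\ref{e.modulus}) as a function of the amplitudes. If the
set of vanishing probabilities is held fixed, the nonnegative amplitudes are
smooth functions of the remaining probabilities. So (\ref{e.modulus}) then holds in
the usual parameters as well.

The coin with amplitudes $\sin\theta,\cos\theta$ has entropy rate
\begin{equation}\label{e.coin}
\eta(\sin^2\theta)+\eta(\cos^2\theta)\sim2\theta^2\log(1/|\theta|)\qquad(\theta\to0).
\end{equation}
Hence at least one of the two logarithms in (\ref{e.modulus}) is necessary.

\paragraph{Quantum random walks.}
By case (a), the derivative in theorem~\ref{t.main} is continuous at every
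irreducible $U$. It need not be locally Lipschitzian there: for $K=1$ and two
nodes, the rotation by $\pi/2-\theta$ is irreducible near $\theta=0$ and has the
entropy rate (\ref{e.coin}).

The walks $U_{\gamma,\theta}$ of theorem~\ref{t.sharp} depend smoothly on their two
rotation angles, and they share the invariant density matrix $\Id/N$. So case (b),
which allows reducible models, has no quantum counterpart.

\subsection{Comparison with earlier results}

The function $h$ belongs to the quantum dynamical entropies studied in
\cite{SZ,SS}, where the formula for $K=1$ can be found. We know of no earlier
Lipschitz or differentiability theorem that covers all walks with $K\ge2$. The
estimate of \cite{Sch} does not provide one, because distinct stationary ergodic
sources are mutually singular.

The analyticity theorems \cite{HM06,TD} have stronger conclusions than
theorem~\ref{t.irr}. They need assumptions under which the filter, that is, the
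conditional distribution of the hidden state, forgets its initial value. Here the
filter is not required to forget; for measured quantum systems it can fail to do
so on the dark subspaces of \cite{MK}. The expansions in \cite{HM10,PQ} are more
precise than ours, but concern special families. Pfister \cite{Pf} expressed the
derivative for well-behaved HMSs through forward and backward filters, and
(\ref{e.derivative}) is a formula of that kind.

Several ingredients of the proofs have precedents. The Cauchy--Schwarz step in
lemma~\ref{l.link} parallels Bravyi's bound on entangling rates \cite{Br}. Bounding
the gradient of a nonnegative function by its value, as in (\ref{e.gradients}), is
the idea of Glaeser's inequality \cite{Gl}. Inequality (\ref{e.decoupling}) is
standard for repeated measurements \cite{BJPP}. The normalization $Z=0$ is the usual
gauge condition for matrix product states \cite{Ha}. The first bound of
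lemma~\ref{l.gauge} is the linear growth of Fisher information in quantum Markov
chains \cite{Gu}. Near reducible models this growth can be quadratic \cite{MGLG},
and theorem~\ref{t.sharp} exploits the same coherent accumulation.

\section{Conclusion}
\label{s.concl}

Averaged over the initial wave function, the entropy rate of a QRW is a
Lipschitzian and everywhere differentiable function of the evolution operator. Its
derivative is continuous at irreducible walks, but not everywhere once
$|\Sigma|,K\ge2$. Two questions remain.
\begin{itemize}
\item At which reducible walks is the derivative discontinuous? In our example,
two irreducible components of the limiting walk generate the same source. We do not
know whether this is necessary.
\item Can one of the logarithms in (\ref{e.modulus}) be removed? If so, the biased
coin would have the worst modulus of continuity among all irreducible models.
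\end{itemize}

\appendix

\section{Proof of lemma~\ref{l.average}}
\label{a.average}

We use theorems~2 and~3 of \cite{Sch}: if the shifts of a source $P$ span a
finite-dimensional space, then their Ces\`aro means converge in total variation to
a stationary source $\bar P$, and $H(P)$ exists and equals $H(\bar P)$.

The source (\ref{e.model}) is linear in $\rho$, and its $k$-th shift is the source
started from $\Phi^k(\rho)$. So the cited result applies. Every limit point of
$\frac1n\sum_{k<n}\Phi^k(\rho)$ is an invariant density matrix, and for an irreducible
model it must be $\pi$. Hence the entropy rate of an irreducible model does not
depend on $\rho$. For a QRW we have $\pi=\Id/N$, which proves the second claim. The
first claim holds because entropy rate is affine on finite mixtures.

By Schur's lemma, $U$ is irreducible exactly if only scalars commute with $U$ and all
$\Pi_a$. This is a maximal rank condition on a linear system whose coefficients are
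real analytic in $U$. The unitary group is connected, so the condition holds on an
open and dense set as soon as it holds once. Order the basis so that the $K$ vectors
of each node are consecutive, and let $U$ permute it cyclically. If $|\Sigma|\ge2$, the
projections $U^k\Pi_aU^{-k}$ generate all diagonal matrices. A matrix that commutes
with these and with $U$ is scalar. \qed

\section{The waiting time in theorem~\ref{t.sharp}}
\label{a.scaling}

\begin{lemma}\label{l.scaling}
For fixed $\kappa\ge0$ and $\gamma\to0$,
\[
N\,h(U_{\gamma,\kappa\gamma})=\eta(1-\gamma)+2\eta(\gamma)+\gamma\,\sigma(\kappa)+o(\gamma),
\]
where $\sigma(0)=1$ and $\sigma(\kappa)\to2\log2>1$ as $\kappa\to\infty$.
\end{lemma}

\begin{proof}
The basis vectors other than $e_0,e_1,e_2$ generate constant sequences. On the span
of $e_0,e_1,e_2$, which has weight $3/N$, the letter $a$ has probability $1/3$, and each
of its occurrences resets the wave function to $e_0$. The gaps between these
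occurrences are therefore independent, with a common distribution $r$. If $a$ never
occurs, the output is constant. By Abramov's formula \cite{Ab}, the entropy rate of
such a renewal process is the probability of $a$ times $S(r)$. Thus
$h(U_{\gamma,\kappa\gamma})=S(r)/N$.

On the plane of $e_1,e_2$, let $Q$ be the rotation by $\kappa\gamma$ and let
$T:={\rm diag}(\sqrt{1-\gamma},1)\,Q$. Following the walk from $e_0$ gives
\[
r_1=1-\gamma,\qquad r_{n+2}=\gamma^2q_n,\qquad
q_n:=\langle e_1,QT^ne_1\rangle^2\quad(n\ge0).
\]
As $r$ has total mass one, $\gamma\sum_nq_n=1$. Therefore
\[
S(r)=\eta(1-\gamma)+2\eta(\gamma)+\gamma\int_0^\infty\eta(q_{\lfloor x/\gamma\rfloor})\,dx .
\]
We have
\[
T=\Id+\gamma D+O(\gamma^2),\qquad
D=\begin{pmatrix}-1/2&-\kappa\\ \kappa&0\end{pmatrix},
\]
so $q_{\lfloor x/\gamma\rfloor}$ tends to $q(x):=\langle e_1,e^{xD}e_1\rangle^2$.

For $\kappa>0$ both eigenvalues of $D$ have negative real part. Hence there is an
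$x_0>0$ with $\|T^{\lfloor x_0/\gamma\rfloor}\|\le1/2$ for all small $\gamma$. Since
$\|T\|\le1$, it follows that $q_{\lfloor x/\gamma\rfloor}$ decays exponentially in $x$,
uniformly in small $\gamma$. The same holds for $\kappa=0$, where $q_n=(1-\gamma)^n$. As
$0\le\eta(y)\le\sqrt y$ on $[0,1]$, dominated convergence proves the expansion, with
$\sigma(\kappa):=\int_0^\infty\eta(q(x))\,dx$.

For $\kappa=0$ we have $q(x)=e^{-x}$ and $\sigma(0)=1$. For $\kappa>1/4$,
\[
q(x)=e^{-x/2}\Big(\cos\nu x-\frac{\sin\nu x}{4\nu}\Big)^2,\qquad
\nu=\sqrt{\kappa^2-1/16}.
\]
As $\kappa\to\infty$, the sine term may be dropped, again by dominated convergence. What
remains is
\[
\eta(e^{-x/2}\cos^2\nu x)=\frac x2e^{-x/2}\cos^2\nu x+e^{-x/2}\eta(\cos^2\nu x).
\]
By the Riemann--Lebesgue lemma, the periodic factors may be replaced in the integral
by their means, which are $1/2$ and $\log2-1/2$. Both $\frac x2e^{-x/2}$ and $e^{-x/2}$
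have integral $2$. Hence $\sigma(\kappa)\to1+(2\log2-1)=2\log2$. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ab}
L.M.~Abramov, ``The entropy of a derived automorphism'',
{\em Dokl.~Akad.~Nauk SSSR}, 1959, vol.~128, pp.~647--650.

\bibitem{AAKV}
D.~Aharonov, A.~Ambainis, J.~Kempe and U.~Vazirani, ``Quantum walks on graphs'',
{\em Proc.~33rd ACM STOC}, 2001, pp.~50--59.

\bibitem{BJPP}
T.~Benoist, V.~Jak\v si\'c, Y.~Pautrat and C.-A.~Pillet, ``On entropy production of
repeated quantum measurements I.~General theory'',
{\em Comm.~Math.~Phys.}, 2018, vol.~357, pp.~77--123.

\bibitem{Br}
S.~Bravyi, ``Upper bounds on entangling rates of bipartite Hamiltonians'',
{\em Phys.~Rev.~A}, 2007, vol.~76, 052319.

\bibitem{EHK}
D.E.~Evans and R.~H{\o}egh-Krohn, ``Spectral properties of positive maps on
$C^*$-algebras'', {\em J.~London Math.~Soc.}, 1978, vol.~17, pp.~345--355.

\bibitem{Gl}
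G.~Glaeser, ``Racine carr\'ee d'une fonction diff\'erentiable'',
{\em Ann.~Inst.~Fourier}, 1963, vol.~13, pp.~203--210.

\bibitem{Gu}
M.~Gu\c t\u a, ``Fisher information and asymptotic normality in system identification
for quantum Markov chains'', {\em Phys.~Rev.~A}, 2011, vol.~83, 062324.

\bibitem{Ha}
J.~Haegeman, J.I.~Cirac, T.J.~Osborne, I.~Pi\v zorn, H.~Verschelde and F.~Verstraete,
``Time-dependent variational principle for quantum lattices'',
{\em Phys.~Rev.~Lett.}, 2011, vol.~107, 070601.

\bibitem{HM06}
G.~Han and B.~Marcus, ``Analyticity of entropy rate of hidden Markov chains'',
{\em IEEE Trans.~Inf.~Theory}, 2006, vol.~52(12), pp.~5251--5266.

\bibitem{HM10}
G.~Han and B.~Marcus, ``Asymptotics of entropy rate in special families of hidden
Markov chains'', arXiv:0810.2144.

\bibitem{MK}
H.~Maassen and B.~K\"ummerer, ``Purification of quantum trajectories'',
{\em IMS Lecture Notes Monogr.~Ser.}, 2006, vol.~48, pp.~252--261.

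\bibitem{MGLG}
K.~Macieszczak, M.~Gu\c t\u a, I.~Lesanovsky and J.P.~Garrahan, ``Dynamical phase
transitions as a resource for quantum enhanced metrology'',
{\em Phys.~Rev.~A}, 2016, vol.~93, 022103.

\bibitem{PQ}
Y.~Peres and A.~Quas, ``Entropy rate for hidden Markov chains with rare transitions'',
arXiv:1012.2086.

\bibitem{Pf}
H.D.~Pfister, ``The capacity of finite-state channels in the high-noise regime'',
arXiv:1001.1214.

\bibitem{Sch}
A.~Sch\"onhuth, ``On analytic properties of entropy rate'', arXiv:0804.2469.

\bibitem{SS}
W.~S{\l}omczy\'nski and A.~Szczepanek, ``Quantum dynamical entropy, chaotic unitaries
and complex Hadamard matrices'', {\em IEEE Trans.~Inf.~Theory}, 2017, vol.~63(12),
pp.~7821--7831.

\bibitem{SZ}
W.~S{\l}omczy\'nski and K.~\.Zyczkowski, ``Quantum chaos: an entropy approach'',
{\em J.~Math.~Phys.}, 1994, vol.~35, pp.~5674--5700.

\bibitem{TD}
V.Z.B.~Tadi\'c and A.~Doucet, ``Analyticity of entropy rates of continuous-state hidden
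Markov models'', {\em IEEE Trans.~Inf.~Theory}, 2019, vol.~65(12), pp.~7950--7975.

\end{thebibliography}
\end{document}
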